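\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{C\arabic{assumption}}
\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\T{\mathbb{T}}
\newcommand\Rep{\mathcal{I}}
\newcommand\G{\mathcal{G}}
\newcommand\En{\mathcal{E}}
\newcommand\var{\mathrm{Var}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\MC{\mathrm{MC}}
\newcommand\cc[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}

\title{\bf Bagged filters for systems with a conservation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bagged filter evaluates the likelihood of a spatiotemporal model by weighting simulated trajectories against the data in a neighborhood of each observation.
Its trajectories obey any conservation law of the model, and it scales well when small neighborhoods suffice.
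We ask whether these two advantages can be had together.
We consider a real-valued quantity that is moved around a $d$-dimensional lattice by noisy, smooth, nonlinear local flows and is measured with Gaussian error.
We prove that forecasts based on boxes of $b$ observations lose at least a constant times $1/b$ log likelihood units per observation, and that this rate is sharp.
Neighborhoods of arbitrary shape lose at least a constant times $b^{-(d+1)}$.
The exponents hold however weak the coupling, and neither stationarity nor mixing is assumed.
Consequently, for models with bounded variances, the unadapted bagged filter converges no faster than a power of the logarithm of the number of replicates.
With box neighborhoods, a bounded total error can require exponentially many replicates in the number of observations.
A Gaussian example shows that exact adapted simulation does not remove the bias.
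\end{abstract}

\section{Introduction}

The bagged filters of \citet{ionides23} estimate the log likelihood of a partially observed interacting system as a sum of log forecast densities, each conditioned on a neighborhood of earlier observations.
The unadapted bagged filter (UBF) builds these forecasts from independent simulations of the model.
The adapted bagged filter (ABF) also steers each simulation toward the data.
There are two reasons to use these methods.
First, their Monte Carlo error is exponential in the size of a neighborhood rather than the size of the system, so they can avoid the curse of dimensionality (COD) that afflicts particle filters \citep{bengtsson08}.
Second, they never edit a simulated state.
They therefore preserve conservation laws that can be broken by the block particle filter of \citet{rebeschini15}.

Here, we ask whether the first advantage survives when the second is needed.
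If the influence of distant observations decays exponentially, neighborhoods of logarithmic radius are enough.
A conserved quantity relaxes slowly, but slow relaxation does not decide the matter: a random walk never mixes, yet its filter forgets old data exponentially fast.
We find that conservation does obstruct localization, with an exponent that depends only on the spatial dimension.
The reason is that process noise changes the content of a large region only through its boundary, whereas every measurement in the region has error.
A good forecast of that content must therefore average over a long history.

The closest earlier work is in physics.
\citet{barratt22}, \citet{nahum25} and \citet{gopalakrishnan25} used replica field theory to predict that a weakly observed conserved density has conditional variance of order $|k|$ at wavenumber $k$, and relaxes in time of order $1/|k|$.
The last of these papers argues, by renormalization and simulation, that a nonlinear flux leaves the exponents unchanged.
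\citet{iadecola26} and \citet{wang26} report power laws for conditional mutual information in stochastic lattice dynamics, supported by numerical work and by field-theoretic or Gaussian approximations.
Among rigorous results, \citet{bamieh02} obtained exponential spatial decay of optimal gains in linear systems under nondegeneracy conditions, and \citet{rebeschini15b} showed that conditioning can destroy mixing.
We know of no earlier lower bound on localization error for a class of nonlinear conservative models.

Sec.~\ref{sec:loc} proves the $|k|$ law for such a class and derives a lower bound on the bias of all localized forecasts.
The argument is not perturbative, and it needs no information about the long-run behavior of the dynamics.
Sec.~\ref{sec:rep} converts this into a lower bound on the number of replicates for UBF.
The examples in Sec.~\ref{sec:examples} show that the bias exponent is sharp and that adaptation need not improve it.

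\section{Localization for a conserved quantity}
\label{sec:loc}

The units form a torus $\T=(\mathbb{Z}/L\mathbb{Z})^d$ with $L\ge3$, so there are $U=L^d$ of them.
They are ordered lexicographically, with the first coordinate $u_1$ most significant.
Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.
For an edge $e=(u,u+\mathbf e_i)$ and $f\in\mathbb{R}^{\T}$, set $(\nabla f)_e=f_{u+\mathbf e_i}-f_u$.
The latent process $X_n=(X_{u,n})_{u\in\T}$ and the observations are defined for $n\in1{:}N$ by
\begin{equation}\label{eq:model}
X_n=X_{n-1}+\nabla^\top M_n,\qquad
M_{e,n}=\mu_{e,n}(X_{n-1})+\sigma\xi_{e,n},\qquad
Y_{u,n}=X_{u,n}+\tau\eta_{u,n}.
\end{equation}
Here $\sigma,\tau>0$, the variables $\xi_{e,n}$ and $\eta_{u,n}$ are independent standard normal, and $X_0$ is square integrable and independent of them.
$M_{e,n}$ is the amount moved along $e$, so $\sum_uX_{u,n}$ is conserved.
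The data are drawn from this model, and $\E$ averages over both the data and the Monte Carlo randomness.

We call $v=(u,n)$ a site.
Let $A_v$ consist of the sites at times $1{:}n{-}1$ and the sites at time $n$ whose unit precedes $u$.
The log likelihood is $\ell=\sum_v\ell_v$, where $\ell_v=\log f_{Y_v|Y_{A_v}}(Y_v\,|\,Y_{A_v})$.
UBF estimates it as follows, using nonrandom neighborhoods $B_v\subset A_v$.

\begin{center}
\begin{tabular}{l}
\hline
{\bf UBF} \citep{ionides23} {\bf for model (\ref{eq:model}).}\rule[-2mm]{0mm}{7mm}\\
\hline
\rule{0mm}{5mm}simulate independent latent trajectories $X^{(i)}$, for $i\in1{:}\Rep$\\
normalized weights, $p_{v,i}\propto\prod_{w\in B_v}f_{Y_w|X_w}(Y_w\,|\,X^{(i)}_w)$\\
$\ell^{\MC}_v=\log\sum_ip_{v,i}\,f_{Y_v|X_v}(Y_v\,|\,X^{(i)}_v)$ and $\ell^{\MC}=\sum_v\ell^{\MC}_v$\rule[-3mm]{0mm}{5mm}\\
\hline
\end{tabular}
\end{center}

The localization bias at $v$ is the conditional mutual information
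\[
\epsilon_v=\E\big[\ell_v-\log f_{Y_v|Y_{B_v}}(Y_v\,|\,Y_{B_v})\big]=I\big(Y_v;Y_{A_v\setminus B_v}\,\big|\,Y_{B_v}\big).
\]
Given the simulations, $\exp\ell^{\MC}_v$ is a forecast density for $Y_v$ that depends only on $Y_{B_v}$.
Since Kullback--Leibler divergence is nonnegative,
\begin{equation}\label{eq:proper}
\E[\ell_v-\ell^{\MC}_v]\ge\epsilon_v\ge0.
\end{equation}
The same holds for any other forecast based on $Y_{B_v}$, however it is computed.
We write the bias and the expected loss per observation at time $n$ as
\[
\bar\epsilon_n=\frac1U\sum_u\epsilon_{u,n},\qquad
\Delta_n=\frac1U\sum_u\E\big[\ell_{u,n}-\ell^{\MC}_{u,n}\big].
\]
The neighborhoods at time $n$ are {\it boxes} if, for some integers $r_1,r_2\ge0$ and all $u$,
\[
B_{u,n}=\big\{(u',m)\in A_{u,n}:|u'-u|_\infty\le r_1,\ n-m\le r_2\big\}.
\]
Their volume is $b=(2r_1+1)^d(r_2+1)$, and distances are measured on the torus.

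\subsection{Localization theory}

We require that each mean flow has a local unbiased estimator.

\begin{assumption}\label{C1}
There are constants $R$ and $K$ such that the following holds for all $e$ and $n$.
Some function $\hat\mu_{e,n}$ of polynomial growth, depending only on the units within distance $R$ of $e$, satisfies
\[
\E\,\hat\mu_{e,n}(x+\tau\eta)=\mu_{e,n}(x),\qquad \var\,\hat\mu_{e,n}(x+\tau\eta)\le K
\]
for every $x\in\mathbb{R}^{\T}$, where $\eta$ is a standard normal vector.
\end{assumption}

This is a smoothness condition, and it does not require the nonlinearity to be small.
A linear function estimates itself, and $\cos(\omega\cdot x+\theta)$ is estimated by $e^{\tau^2|\omega|^2/2}\cos(\omega\cdot y+\theta)$.
Thus, for every $\tau$, the flow may be any fixed linear function plus trigonometric polynomial of the nearby states.
Such functions approximate every continuous local flow uniformly on compact sets.
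Throughout, $c$ and $C$ are positive constants, varying from line to line, that depend only on $d$, $R$, $K$, $\sigma$ and $\tau$.

Call a $\sigma$-field $\G$ {\it admissible} at time $n$ if it is generated by $Y_{1:n-1}$ together with some function of $Y_n$ and of independent randomness.
Prediction and filtering are the two extreme cases.
Put
\[
\cc{Z}{Z'}=\E\,\cov(Z,Z'\,|\,\G),\qquad \|Z\|^2=\cc{Z}{Z}.
\]
We write $X_n(f)=\sum_uf_uX_{u,n}$ and $(D_tf)_u=f_{u+t\mathbf e_1}-f_u$, and $|\cdot|$ is the Euclidean norm.

\begin{prop}\label{prop}
Suppose Assumption~\ref{C1}.
Let $1\le m<n$, and let $\mathcal T\subset1{:}n$ be a set in which each element is at least twice the previous one.
There are constants $c_0$ and $C_0$, with the same dependence as $c$ and $C$, such that for every admissible $\G$ and every $f$,
\begin{align}
\|X_n(f)-X_{n-m}(f)\|^2&\le C_0\,m|\nabla f|^2,\label{eq:slow}\\
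\|X_n(f)\|^2&\le C_0\big(|f|^2/m+m|\nabla f|^2\big),\label{eq:upper}\\
\|X_n(f)\|^2&\ge c_0\sum_{t\in\mathcal T}|D_tf|^2/t.\label{eq:lower}
\end{align}
\end{prop}

The proof is in Sec.~\ref{s:prop}.
For a normalized wave $f_u\propto\cos(ku_1)$ with $0<k\le1$ and $n>2/k$, take $m=t=\lceil1/k\rceil$.
The filter variance then lies between $ck$ and $Ck$, as predicted in the physics literature.
By (\ref{eq:slow}), the error in this wave persists for at least $c/k$ steps.
Theorem~\ref{thm:bias} gives the consequence for likelihood evaluation.

\begin{theorem}\label{thm:bias}
Suppose Assumption~\ref{C1}, and let $r\ge1$ be an integer with $Cr\le\min(L,n)$.
Suppose that either
\begin{itemize}
\item[(a)] the union of $B_{u,n}$ over $u\in\T$ has at most $rU$ sites, or
\item[(b)] for each $u$, every site of $B_{u,n}$ has first coordinate within distance $r$ of $u_1$.
\end{itemize}
Then
\[
\bar\epsilon_n\ge c\,r^{-(d+1)}.
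\]
In particular, boxes of volume $b$ give $\bar\epsilon_n\ge c/b$ whenever $Cb\le\min(L,n)^{d+1}$.
\end{theorem}

\begin{proof}
Sec.~\ref{s:bias} has the full argument.
It bounds the bias below by a sum of squared conditional covariances between current states and omitted sites.
In case (a), persistent errors in long waves supply these covariances.
In case (b), the content of a sharply bounded slab is more uncertain than that of a larger, smoothly bounded region.
This forces a negative covariance between the slab and its surroundings.
\end{proof}

Case (a) covers all neighborhoods of temporal depth less than $r$, even if they contain every unit.
It also covers all neighborhoods of at most $r$ sites, wherever those sites are placed.
Case (b) allows unlimited temporal depth.
Weakening the flows changes the constants but not the exponent.

\section{Replicates and the curse of dimensionality}
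\label{sec:rep}

Theorem~\ref{thm:bias} says that small neighborhoods are biased.
To obtain a statement about computational cost, we show that large neighborhoods fail unless there are very many replicates.
This uses one more condition.

\begin{assumption}\label{C2}
$\var(X_{u,n})\le K$ for all $u$ and $n$.
\end{assumption}

\begin{theorem}\label{thm:rep}
Suppose Assumptions~\ref{C1} and~\ref{C2}.
Consider UBF with $\Rep$ replicates, and put $\lambda=\log(2\Rep)$.
\begin{itemize}
\item[(a)] For boxes of any dimensions, $\Delta_n\ge c/\lambda$ whenever $C\lambda\le\min(L,n)^{d+1}$.
\item[(b)] For arbitrary neighborhoods, $\Delta_n\ge c/\lambda^{d+1}$ whenever $C\lambda\le\min(L,n)$.
\end{itemize}
If $N=L$ and $\E[\ell-\ell^{\MC}]\le1$, it follows that $2\Rep\ge\exp(c\,UN)$ for boxes, and that $2\Rep\ge\exp\big(c\,(UN)^{1/(d+1)}\big)$ for arbitrary neighborhoods.
\end{theorem}

\begin{proof}
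Sec.~\ref{s:rep} shows that a single replicate takes nearly all the weight once $|B_v|\ge C\lambda$, and that the loss at $v$ is then at least a constant.
Smaller neighborhoods are handled by Theorem~\ref{thm:bias}.
\end{proof}

A cost exponential in $UN$ is what one expects from importance sampling with no localization at all.
There is no conflict with Theorem~1 of \citet{ionides23}, which fixes the neighborhoods and accepts a bias proportional to $UN$.
Theorem~\ref{thm:rep} gives the cost of reducing that bias.

\section{Examples}
\label{sec:examples}

\subsection{Conservative Brownian motion}

Take $\mu_{e,n}=0$, $\sigma=\tau=1$ and $X_0=0$.
This is the correlated Brownian motion example of \citet{ionides23} with its mixing matrix replaced by $\nabla^\top$.
It satisfies Assumption~\ref{C1}.

ABF is not covered by Theorem~\ref{thm:bias}, because its replicates carry information from outside the neighborhoods.
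Each ABF replicate is a chain $X^{\mathrm A}_m$ whose steps approximate draws from the adapted distribution, that of $X_m$ given $Y_m$ and $X_{m-1}=X^{\mathrm A}_{m-1}$.
Proposals for time $m$ are simulated from $X^{\mathrm A}_{m-1}$.
The forecast of $Y_v$ is a mixture of the measurement densities at the current proposals, with weights that compare proposals to $Y_{B_v}$.
By {\it exact ABF} we mean the version in which the adapted draws are exact and, given $X^{\mathrm A}_{m-1}$ and the data, independent of the proposals.
This is the ideal that more particles, or intermediate resampling, aim to reach.

\begin{theorem}\label{thm:bm}
For conservative Brownian motion, let $r\ge1$ and $Cr\le\min(L,n)$.
\begin{itemize}
\item[(a)] Boxes with $r_1=r_2=r$ satisfy $\epsilon_{u,n}\le Cr^{-(d+1)}$ for every $u$.
\item[(b)] Exact ABF has $\Delta_n\ge c\,r^{-(d+1)}$ for any neighborhoods contained in times $(n{-}r){:}n$, and any numbers of replicates and proposals.
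\end{itemize}
\end{theorem}

\begin{proof}
See Sec.~\ref{s:bm}.
\end{proof}

By (a), the bias of these boxes is of exact order $1/b$, and the exponent in Theorem~\ref{thm:bias} cannot be improved in either of its cases.
The mechanism behind (b) is that adapted simulation corrects a wave of wavenumber $k$ at a rate of order $k^2$, while the filter does so at a rate of order $|k|$.
\citet[Sec.~S2]{ionides23} noticed a similar failure to track when observations are frequent and individually weak.
A conservation law places every long wave in that regime.

\subsection{Nonlinear diffusion}

Let $\varphi(x)=x+\frac12\sin x$ act on each coordinate, and take $\mu_{e,n}(x)=-\kappa(\nabla\varphi(x))_e$ with $0<\kappa\le1/(18d)$.
Assumption~\ref{C1} holds.
On vectors with sum zero, define $|z|_*^2=z\cdot(\nabla^\top\nabla)^{-1}z$ and $\Phi(x)=x-\kappa\nabla^\top\nabla\varphi(x)$.
Since $\frac12\le\varphi'\le\frac32$ and $|\nabla z|^2\le4d|z|^2$,
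\[
|\Phi(x)-\Phi(x')|_*^2\le|x-x'|_*^2-\tfrac{\kappa}{2}|x-x'|^2 .
\]
So $\Phi$ is a strict contraction, and the chain on this subspace has a unique stationary law, which is square integrable and translation invariant.
Take $x'=0$ and use $\E|\nabla^\top\xi_n|_*^2=U-1$.
Under the stationary law this gives $\var(X_{u,n})\le2\sigma^2/\kappa$.
Assumption~\ref{C2} therefore holds, and Theorem~\ref{thm:rep} applies to this stationary nearest-neighbor model however small $\kappa$ and $\sigma$ are.

\section{Discussion}

Simulating valid trajectories ensures that a bagged filter obeys a conservation law.
It does not ensure that the filter can use the information which the law provides, since that information is spread over all scales.
For the models studied here, a box must grow in both space and time to reduce the bias.
A diagnostic that adds only a few lags, or a few adjacent units, may therefore understate what remains.

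Our results concern the value of the log likelihood.
The limit of UBF is a composite likelihood of the type introduced by \citet{vecchia88}, and its maximizer may be consistent despite the bias.
The bias matters directly when likelihoods are compared between models, for example when a conservative model is tested against one that has local sources and sinks.

The bound for ABF is proved only in the Gaussian example.
For neighborhoods of $b$ arbitrarily placed sites, a gap remains between the lower bound $b^{-(d+1)}$ and the rate $1/b$ attained by boxes.
We have not treated integer counts, for which the physics literature predicts different behavior when measurements are accurate.
Nor do the theorems apply to recursive filters, or to forecasts that use a few regional totals in place of many individual observations.
Such totals are a natural way to extend the weights of a bagged filter while keeping its trajectories intact.

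\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Filter variances: Proof of Proposition~\ref{prop}}
\label{s:prop}

The quantity $\|Z\|$ is the $L^2$ distance from $Z$ to the $\G$-measurable variables, so it is a seminorm.
For a vector $g$ indexed by sites at times $1{:}n{-}1$, write $X(g)=\sum_wg_wX_w$.
Estimating this by $\sum_wg_wY_w$ gives
\begin{equation}\label{eq:obs}
\|X(g)\|\le\tau|g|.
\end{equation}

{\it Upper bounds.}
By (\ref{eq:model}), $X_n(f)-X_{n-m}(f)=\sum_{l=n-m+1}^n\nabla f\cdot M_l$.
Estimate $M_{e,l}$ by the $\G$-measurable variable $\hat\mu_{e,l}(Y_{l-1})$.
The error is
\[
\sigma\xi_{e,l}+\big\{\mu_{e,l}(X_{l-1})-\hat\mu_{e,l}(Y_{l-1})\big\}.
\]
Given $X_0$ and all the $\xi$, the terms in braces have mean zero and variance at most $K$, and each is independent of all but at most $C$ others.
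The covariance matrix of the errors therefore has operator norm at most $\sigma^2+CK$, which proves (\ref{eq:slow}).
For (\ref{eq:upper}), apply (\ref{eq:slow}) and (\ref{eq:obs}) to the two terms of
\[
X_n(f)=\frac1m\sum_{l=1}^m\big\{X_n(f)-X_{n-l}(f)\big\}+\frac1m\sum_{l=1}^mX_{n-l}(f).
\]

{\it Lower bound.}
We use the argument behind the van Trees inequality \citep{gill95}, with a perturbation that respects conservation.
By Assumption~\ref{C1}, $\mu_{e,l}$ is smooth and $\tau\partial_u\mu_{e,l}(x)=\E[\eta_u\hat\mu_{e,l}(x+\tau\eta)]$, so $|\partial_u\mu_{e,l}|\le\sqrt K/\tau$.
By locality, the Jacobian $\mu_l'(x)$ of $(\mu_{e,l}(x))_e$ has operator norm at most $C$.

Let $\psi_1,\dots,\psi_n$ be deterministic vectors on the edges.
Adding $\psi_l$ to $M_l$ for each $l$ adds $\phi_l=\sum_{i\le l}\nabla^\top\psi_i$ to $X_l$, with $\phi_0=0$.
Given $X_0$, the density $p$ of $(M_{1:n},Y_{1:n})$ is proportional to
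\[
\exp\Big\{-\sum_l\frac{|M_l-\mu_l(X_{l-1})|^2}{2\sigma^2}-\sum_l\frac{|Y_l-X_l|^2}{2\tau^2}\Big\}.
\]
The derivative of $-\log p$ in the direction $\psi$, with $Y$ held fixed, is
\[
Z=\sum_{l=1}^n\Big\{\sigma^{-1}\xi_l\cdot\big(\psi_l-\mu_l'(X_{l-1})\phi_{l-1}\big)-\tau^{-1}\eta_l\cdot\phi_l\Big\}.
\]
Its terms are orthogonal, so $\E Z^2\le C\sum_l(|\psi_l|^2+|\phi_l|^2)$.
Let $Q$ be either a bounded function of $Y_{1:n}$ or the variable $X_n(f)$.
Both $pQ$ and $\partial_\psi(pQ)$ are integrable, so the latter integrates to zero and $\E[ZQ]=\E[\partial_\psi Q]$.
Hence $\E[Z\,|\,\G]=0$ and $\E[ZX_n(f)]=f\cdot\phi_n$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
(f\cdot\phi_n)^2\le C\,\|X_n(f)\|^2\sum_l\big(|\psi_l|^2+|\phi_l|^2\big).
\end{equation}

For $t\in\mathcal T$, put $z_t=|D_tf|/\sqrt t$.
Let $\psi^t$ carry the signed amount $(D_tf)_u/t$ from each $u$ to $u+t\mathbf e_1$, moving one edge per step during the last $t$ steps.
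Then $f\cdot\phi^t_n=z_t^2$.
Both $\psi_l^t$ and $\phi_l^t$ vanish for $l\le n-t$, and otherwise $|\psi^t_l|=z_t/\sqrt t$ and $|\phi^t_l|\le2z_t/\sqrt t$.
For $\psi=\sum_t\psi^t$ we obtain $f\cdot\phi_n=\sum_tz_t^2$ and
\[
\sum_l\big(|\psi_l|^2+|\phi_l|^2\big)\le5\sum_{t,t'\in\mathcal T}\frac{\min(t,t')}{\sqrt{tt'}}\,z_tz_{t'}\le C\sum_tz_t^2,
\]
because the row sums of this symmetric kernel are bounded by geometric series.
Substituting in (\ref{eq:vt}) proves (\ref{eq:lower}). \qed

\section{Localization bias: Proof of Theorem~\ref{thm:bias}}
\label{s:bias}

The following lemma passes from averaged covariances to information.
It requires the measurement error to be Gaussian, but not the latent process.

\begin{lemma}\label{lem:info}
Let $S$ be a set of consecutive sites at time $n$.
Let $F$ be a set of sites at times $1{:}n{-}1$ that is disjoint from $B_v$ for every $v\in S$.
Let $f_1,\dots,f_p$ be nonzero orthogonal vectors supported on the units of $S$, and let $g_1,\dots,g_p$ be nonzero vectors supported on $F$.
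If
\[
\big|\cc{X_n(f_i)}{X(g_i)}\big|\ge\delta\,|f_i|\,|g_i|
\]
for every $i$ and every admissible $\G$, then $\sum_{v\in S}\epsilon_v\ge p\delta^2/(2\tau^4)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of sites preceding $S$.
Since $B_v\subset A_v\setminus F$ for $v\in S$, the chain rule gives
\[
\sum_{v\in S}\epsilon_v\ge\sum_{v\in S}I(Y_v;Y_F\,|\,Y_{A_v\setminus F})=I(Y_S;Y_F\,|\,Y_{A\setminus F}).
\]
The right side equals $I(X_S;Y_S\,|\,Y_{A\setminus F})-I(X_S;Y_S\,|\,Y_A)$, because $\eta_S$ is independent of $(X_S,Y_A)$.

For $0<s\le\tau^{-2}$, let $Y^s=Y_S+(s^{-1}-\tau^2)^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector.
For any square integrable $X_S$, the identity of \citet{guo05} states that
\[
I(X_S;Y_S)=\frac12\int_0^{\tau^{-2}}\E\big|X_S-\E[X_S\,|\,Y^s]\big|^2\,ds.
\]
Apply it conditionally on $Y_{A\setminus F}$ and conditionally on $Y_A$, and subtract.
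By orthogonality of conditional expectations,
\[
I(Y_S;Y_F\,|\,Y_{A\setminus F})=\frac12\int_0^{\tau^{-2}}\sum_{v\in S}\E(\hat X_v-\tilde X_v)^2\,ds,
\]
where $\hat X_v=\E[X_v\,|\,Y_A,Y^s]$ and $\tilde X_v=\E[X_v\,|\,Y_{A\setminus F},Y^s]$.

Fix $s$ and let $\G$ be generated by $(Y_A,Y^s)$, which is admissible.
For $w\in F$, the variable $\eta_w=(Y_w-X_w)/\tau$ is independent of $(X_v,\tilde X_v)$, and $Y_w$ is $\G$-measurable.
Therefore
\[
\E[(\hat X_v-\tilde X_v)\eta_w]=\E[(\hat X_v-X_v)\eta_w]=\tau^{-1}\cc{X_v}{X_w}.
\]
The $\eta_w$ are orthonormal, so Bessel's inequality gives
\[
\sum_{v\in S}\E(\hat X_v-\tilde X_v)^2\ge\tau^{-2}\sum_{v\in S}\sum_{w\in F}\Gamma_{vw}^2,\qquad\Gamma_{vw}=\cc{X_v}{X_w}.
\]
The double sum is at least $\sum_i|\Gamma^\top f_i|^2/|f_i|^2\ge p\delta^2$.
Integration over $s$ completes the proof.
\end{proof}

For an integer $t\ge1$ with $4\pi t\le L$, let $\mathcal W_t$ be the set of waves $f_u=\sqrt{2/U}\cos(k\cdot u)$ with $k\in(2\pi/L)\mathbb{Z}^d$, $1/t\le k_1\le2/t$, and $|k_i|\le1/t$ for $i\ge2$.
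These are orthonormal eigenvectors of $\nabla^\top\nabla$, and there are at least $cUt^{-d}$ of them.
They satisfy
\begin{equation}\label{eq:waves}
|D_tf|^2=4\sin^2(tk_1/2)\ge\frac12,\qquad \frac1{2t^2}\le|\nabla f|^2\le\frac{4d}{t^2}.
\end{equation}

{\it Case (a).}
Choose integers $K_2\ge32dC_0/c_0$ and $K_1\ge64\tau^2K_2/c_0$, and set $m=K_1r$ and $t=K_2m$.
Fix $f\in\mathcal W_t$ and an admissible $\G$, and put $V=\|X_n(f)\|^2$.
By (\ref{eq:lower}) and (\ref{eq:waves}), $V\ge c_0/(2t)$.
For $l\in1{:}m$, (\ref{eq:slow}) gives
\[
\|X_n(f)-X_{n-l}(f)\|^2\le\frac{4dC_0}{K_2t}\le\frac V4,\qquad\text{and so}\qquad\cc{X_n(f)}{X_{n-l}(f)}\ge\frac V2.
\]
Let $S$ contain all sites at time $n$.
Let $F$ contain the sites at times $(n{-}m){:}(n{-}1)$ that belong to no $B_{u,n}$.
Set $g_{u,l}=f_u$ for $(u,l)\in F$, so that $|g|^2\le m$.
At most $rU$ sites were removed and $f_u^2\le2/U$, so (\ref{eq:obs}) shows that
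\[
\Big\|\sum_{l=1}^mX_{n-l}(f)-X(g)\Big\|\le\tau\sqrt{2r}.
\]
Since $m^2V\ge c_0K_1r/(2K_2)\ge32\tau^2r$, we get
\[
\cc{X_n(f)}{X(g)}\ge\frac{mV}2-\tau\sqrt{2rV}\ge\frac{mV}4\ge\frac{c_0}{8K_2}.
\]
Lemma~\ref{lem:info} applies with $\delta^2=c/r$ and $p\ge cUr^{-d}$, which proves the bound.

{\it Case (b).}
Let $\rho=2^jr$, where $j\ge1$ is a constant to be chosen.
Fix a center for the first coordinate, and let $x$ be the distance of $u_1$ from it.
Let $S$ be the slab $\{x<\rho\}$ at time $n$.
We can choose $\lfloor L/(2\rho)\rfloor$ centers whose slabs are disjoint, with each slab consecutive in the ordering.
Let $F$ be the set $\{x\ge\rho+r\}$ at times $(n{-}r){:}(n{-}1)$.
It is disjoint from $B_v$ for all $v\in S$.

Write $\theta_{a,a'}(x)$ for the function that is $1$ for $x\le a$, is $0$ for $x\ge a'$, and is linear in between.
Define
\[
\alpha=\theta_{\rho-r,\rho},\qquad\beta=\theta_{\rho+r,\rho+2r},\qquad\omega=\theta_{2\rho,3\rho}.
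\]
Let $\gamma$ range over real orthonormal Fourier modes in the other $d-1$ coordinates with $|\nabla\gamma|^2\le\rho^{-2}$.
There are at least $c(L/\rho)^{d-1}$ of these, taking $\gamma=1$ when $d=1$.
Direct calculation gives
\begin{align*}
|\omega\gamma|^2&\le6\rho,&|\nabla(\omega\gamma)|^2&\le8/\rho,\\
|(\beta-\alpha)\gamma|^2&\le6r,&|\nabla((\beta-\alpha)\gamma)|^2&\le10/r,\\
|(\omega-\beta)\gamma|^2&\le6\rho,&|\nabla((\omega-\beta)\gamma)|^2&\le10/r.
\end{align*}
Put $f=\alpha\gamma$ and $f'=(\omega-\beta)\gamma$.
For $l\in1{:}r$,
\[
X_{n-l}(f')+X_n(f)=X_n(\omega\gamma)-X_n((\beta-\alpha)\gamma)+\big\{X_{n-l}(f')-X_n(f')\big\}.
\]
Bound the three terms on the right by (\ref{eq:upper}) with $m=\rho$, by (\ref{eq:upper}) with $m=r$, and by (\ref{eq:slow}), respectively.
Their sum has seminorm at most a constant $C_1$ that does not depend on $j$.

For $t\in\{2r,4r,\dots,\rho\}$, at least $t-r\ge t/2$ values of $u_1$ have $\alpha=1$ at $u_1$ and $\alpha=0$ at $u_1+t$.
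Thus $|D_tf|^2\ge t/2$, and (\ref{eq:lower}) gives $V=\|X_n(f)\|^2\ge c_0j/2$.
We can therefore fix $j$ so that
\[
\cc{X_n(f)}{X_{n-l}(f')}\le-V+C_1\sqrt V\le-1.
\]
Let $g$ equal $f'$ at each of the times $(n{-}r){:}(n{-}1)$.
Then $g$ is supported on $F$, with $|g|^2\le6\rho r$, and $f$ is supported on $S$, with $|f|^2\le2\rho$.
Lemma~\ref{lem:info} applies with $\delta^2=r/(12\rho^2)$ and $p\ge c(L/\rho)^{d-1}$.
Summing over the slabs gives $U\bar\epsilon_n\ge cUr^{-(d+1)}$.

Finally, for boxes take $r=\min(2r_1+1,r_2+1)$.
One of the two cases holds, and $r^{d+1}\le b$. \qed

\section{Weight collapse: Proof of Theorem~\ref{thm:rep}}
\label{s:rep}

Collapse of importance weights was analyzed by \citet{bengtsson08}.
We need a version for arbitrarily dependent coordinates.
It follows from Gaussian integration by parts, as used for overlaps in spin glass theory.

\begin{lemma}\label{lem:collapse}
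Under Assumptions~\ref{C1} and~\ref{C2}, there is a constant $C_2$ such that $|B_v|\ge C_2\lambda$ implies $\E[\ell_v-\ell^{\MC}_v]\ge c$.
\end{lemma}

\begin{proof}
Put $b=|B_v|$.
Let $x_0$, $x_i$ and $y=x_0+\tau\eta$ be the restrictions to $B_v$ of the true state, replicate $i$ and the data.
The weights are $p_i\propto\exp\{-|y-x_i|^2/(2\tau^2)\}$.
Integrating by parts in $\eta$ gives
\[
\E\sum_{i,i'}p_ip_{i'}|x_i-x_{i'}|^2=2\tau\,\E\sum_ip_i\,\eta\cdot(x_i-x_0)\le2\tau\,\E\Big[\Xi\sum_ip_i|x_i-x_0|\Big],
\]
where $\Xi=\max_i|\eta\cdot(x_i-x_0)|/|x_i-x_0|$.
Given the states, $\Xi$ is the largest absolute value of $\Rep$ standard normal variables, so $\E\,\Xi^2\le C\lambda$.
The weights decrease with $|x_i-y|$, so
\[
\sum_ip_i|x_i-x_0|\le\tau|\eta|+\frac1{\Rep}\sum_i|x_i-y|.
\]
By Assumption~\ref{C2}, the right side has $L^2$ norm at most $C\sqrt b$.
Hence
\begin{equation}\label{eq:overlap}
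\E\sum_{i,i'}p_ip_{i'}|x_i-x_{i'}|^2\le C\sqrt{b\lambda}.
\end{equation}

Next we show that distinct replicates are far apart.
Choose $a$ so that at least $b/2$ sites of $B_v$ have $u_1\ne a$.
At each time step of a replicate, first reveal the noise on the edges in directions $2{:}d$ and on the edges from layer $u_1=a$ to layer $a+1$.
Then reveal the states in layers $a+1,a+2,\dots,a-1$ in order.
Each state contains the fresh noise on its edge $(u,u+\mathbf e_1)$, so its conditional density is at most $(2\pi\sigma^2)^{-1/2}$.
With $\delta=2\sigma^2e^{-8}$ and $i\ne i'$, it follows that
\[
\prob\big(|x_i-x_{i'}|^2\le\delta b\big)\le e^b\,\E\,e^{-|x_i-x_{i'}|^2/\delta}\le e^b\Big(\frac{\delta}{2\sigma^2}\Big)^{b/4}=e^{-b}.
\]
Together with (\ref{eq:overlap}), this gives
\begin{equation}\label{eq:max}
\E\big[1-\max_ip_i\big]\le\E\sum_{i\ne i'}p_ip_{i'}\le\Rep^2e^{-b}+C\sqrt{\lambda/b}.
\end{equation}

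Let $v'$ be a site at time $n$ joined to $v$ by an edge $e$.
Condition on $X_0$, on $Y_{v'}$, and on all noise variables other than $\xi_{e,n}$, $\eta_v$ and $\eta_{v'}$.
This determines $Y_{A_v}$, and leaves $Y_v$ normal with variance
\[
\tau_1^2=\tau^2+\frac{\sigma^2\tau^2}{\sigma^2+\tau^2}>\tau^2.
\]
For standard normal $\zeta$, put $\pi_0=\prob(|\zeta|\le1)$ and $\pi_1=\prob(|\zeta|\le\tau/\tau_1)<\pi_0$.
The true forecast gives every interval of length $2\tau$ probability at most $\pi_1$.
The UBF forecast gives one such interval probability at least $\pi_0\max_ip_i$.
By (\ref{eq:max}), their expected total variation distance is at least $(\pi_0-\pi_1)/2$ when $C_2$ is large.
Their expected Kullback--Leibler divergence is $\E[\ell_v-\ell_v^{\MC}]$, so the inequalities of Pinsker and Jensen finish the proof.
\end{proof}

For part (a) of the theorem, let $r=\lceil(C_2\lambda)^{1/(d+1)}\rceil$.
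If $r_1\le r$ or $r_2<r$, then Theorem~\ref{thm:bias} and (\ref{eq:proper}) give $\Delta_n\ge c/\lambda$.
Otherwise every box has at least $r^{d+1}\ge C_2\lambda$ sites, and Lemma~\ref{lem:collapse} gives $\Delta_n\ge c$.

For part (b), let $r=\lceil C_2\lambda\rceil$ and let $\nu$ be the fraction of units with $|B_{u,n}|\ge r$.
Lemma~\ref{lem:collapse} and (\ref{eq:proper}) give $\Delta_n\ge c\nu$.
Now replace these large neighborhoods by the empty set, so that case (a) of Theorem~\ref{thm:bias} holds.
An empty neighborhood has bias
\[
I(Y_v;Y_{A_v})\le I(Y_v;X_v)\le\tfrac12\log(1+K/\tau^2).
\]
The unchanged neighborhoods therefore give $\Delta_n\ge cr^{-(d+1)}-C\nu$.
The two bounds together imply (b).

For the last assertion, let $N=L$ and consider boxes.
Either $C\lambda>(L/2)^{d+1}$, or (a) applies at every $n\ge N/2$.
In the second case, summing and using (\ref{eq:proper}) at the other times gives $1\ge cUN/\lambda$.
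In both cases $\lambda\ge cUN$.
The same argument with (b) gives $\lambda\ge cL$ for arbitrary neighborhoods. \qed

\section{The Brownian example: Proof of Theorem~\ref{thm:bm}}
\label{s:bm}

{\it Part (a).}
Let $v=(u_0,n)$.
All variables are centered and jointly normal, so optimal predictors are linear.
The predictor $Y_{u_0,n-1}$ shows that $\epsilon_v\le C$, so we may assume $r\ge32$.

To a predictor $\sum_{w\in A_v}a_wY_w$ of $X_v$, associate the function
\[
h(u,l)=1\{u=u_0\}-\sum_{m\ge l}a_{u,m},\qquad l\in1{:}n{+}1,
\]
with $a_w=0$ outside $A_v$.
Then $a_{u,l}=h(u,l+1)-h(u,l)$.
This is a bijection onto the functions that equal $1\{u=u_0\}$ outside $A_v$.
The mean squared error of the predictor is the Dirichlet energy
\[
\En(h)=\sum_{l=1}^n\Big\{|\nabla h(\cdot,l)|^2+|h(\cdot,l+1)-h(\cdot,l)|^2\Big\}.
\]
From now on let $h$ be the minimizer.
It is harmonic on $A_v$, and $h(w)$ is the probability that simple random walk on this space-time graph, started from $w\in A_v$, leaves $A_v$ at $v$.

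Continue the walk until it reaches time $n+1$, and let $\pi(w)$ be the probability that it arrives at $(u_0,n+1)$.
Then $h\le(2d+2)\pi$, and translation invariance gives $\sum_u\pi(u,l)=1$.
So $h$ sums to at most $2d+2$ on each time slice.
Extend $h$ by zero to times after $n+1$.
It is nonnegative, and it is subharmonic at every site $w$ after time $1$ with $|w-v|_\infty\ge2$.

Simple random walk in $\mathbb{Z}^{d+1}$, started at the center of a ball of radius $s$, exits at any given point with probability at most $Cs^{-d}$ \citep[Lemma~1.7.4]{lawler91}.
Apply optional stopping and average over integer $s\in[r/16,r/8]$.
For $r/4\le|w-v|_\infty\le2r$, we obtain
\begin{equation}\label{eq:h}
h(w)\le Cr^{-(d+1)}\sum_{|w'-w|\le r/8+1}h(w')\le Cr^{-d}.
\end{equation}

Let $\chi(w)=\theta_{r/2,r}(|w-v|_\infty)$.
The function $h\chi$ corresponds to a predictor that uses only $B_v$.
Both $h(1-\chi)$ and $h(1-\chi)^2$ vanish outside $A_v$, so they are orthogonal to $h$ in the energy form.
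Expanding the squares and then using (\ref{eq:h}),
\[
\En(h\chi)-\En(h)=\En\big(h(1-\chi)\big)=\sum_{\{w,w'\}}h(w)h(w')\big\{\chi(w)-\chi(w')\big\}^2\le Cr^{d+1}\,r^{-2d}\,r^{-2},
\]
where the sum is over the edges of the space-time graph.
Therefore
\[
\epsilon_v\le\frac12\log\frac{1+\En(h\chi)}{1+\En(h)}\le Cr^{-(d+1)}.
\]

{\it Part (b).}
Increasing $r$ weakens the restriction on the neighborhoods, so we may assume that $r$ exceeds any fixed constant.
Put $n'=n-r-1$.
Given the data, each $X^{\mathrm A}_{n'}$ is normal with nonrandom covariance and a mean $\bar X$ that is linear in $Y_{1:n'}$.
The forecasts at time $n$ can thus be generated from $\bar X$, the preceding observations after time $n'$, and independent randomness.
Writing $H$ for differential entropy and arguing as for (\ref{eq:proper}),
\[
U\Delta_n\ge H(Y_n\,|\,\bar X,Y_{n'+1:n-1})-H(Y_n\,|\,Y_{1:n-1}).
\]
In an orthonormal eigenbasis of $\nabla^\top\nabla$, the model separates into independent scalar models
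\[
x_l=x_{l-1}+\sqrt q\,\xi_l,\qquad y_l=x_l+\eta_l,
\]
where $q$ is the eigenvalue.
The corresponding component of $\bar X$ is
\[
\bar x=\sum_{i=0}^{n'-1}a_iy_{n'-i},\qquad a_i=q(1+q)^{-i-1}.
\]
Put $P=\var(x_n\,|\,y_{1:n-1})$ and $P'=\var(x_n\,|\,\bar x,y_{n'+1:n-1})$.
The entropy difference is the sum over eigenvectors of the nonnegative terms $\frac12\log\{(1+P')/(1+P)\}$.

Choose an integer $K_3\ge8C_0(1+4d)$, and set $t=K_3r$ and $s=K_3t$.
Take a basis containing $\mathcal W_t$, and consider one of its waves.
By (\ref{eq:waves}), $1/(2t^2)\le q\le4d/t^2\le1$.
By (\ref{eq:upper}) with $m=t$, we have $P\le1/(8r)$.

To bound $P'$, we construct a shift of the standard normal vector $(\xi,\eta)$ that raises $x_n$ by $1$ and leaves $\bar x$ and $y_{n'+1:n-1}$ unchanged.
First add $1/(s\sqrt q)$ to $\xi_l$ for $n'-s<l\le n'$.
This shift has squared length $1/(sq)\le2r$, and it changes $\bar x$ by at most $qs$.
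Next subtract $1$ from $\eta_l$ for $n'<l<n$, which adds $r$ to the squared length.
Finally restore $\bar x$ by shifting each $\eta_{n'-i}$ in proportion to $a_i$.
Since $\sum_ia_i^2\ge cq^2\min(n',1/q)$, this adds at most
\[
C\max(s^2/n',\,s^2q)\le C\max(K_3^4r^2/n',\,4dK_3^2),
\]
which is at most $r$ when $r$ and $n/r$ are large enough.
The whole shift has squared length at most $4r$, and it raises the error of every linear predictor based on $(\bar x,y_{n'+1:n-1})$ by $1$.
The Cauchy--Schwarz inequality then gives $P'\ge1/(4r)$.

Each wave in $\mathcal W_t$ therefore contributes at least $c/r$, and there are at least $cUr^{-d}$ of them.
Hence $\Delta_n\ge cr^{-(d+1)}$. \qed

\end{document}
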